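# Vanishing Altruism Can Stop Viral Misinformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the viral-information model of Dasaratha and He, self-interested agents can be permanently misled once the weight that feeds place on popularity exceeds a critical value. We ask how much concern for others is needed to escape. Each of $n$ agents also values the final accuracy of the feed, with weight $\alpha_n$ per member of society. Suppose first that this concern is confined to misleading feeds. At every supercritical virality weight, $\alpha_n=(\log n)^{-2}$ supports symmetric equilibria in which the probability of a misleading outcome vanishes, and no such equilibria exist unless $\alpha_n(\log n)^3\to\infty$. Just above the critical weight, the last condition is also sufficient. For ordinary altruism we need a regularity condition, which holds just above the critical weight and for long feeds. Under it, the same bounds determine when some equilibrium attains the highest feed accuracy that any symmetric sharing rule can guarantee.

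## 1 Introduction

A person who shares a story changes what later users see. Dasaratha and He (2026), henceforth DH, show that this feedback can trap a rational society. When feeds favor popular stories strongly enough, every limit equilibrium has a steady state in which false stories are popular because they are seen and seen because they are popular. Their agents care only about their own endorsements. DH leave open whether agents who care about long-run accuracy could avoid the trap.

There is a simple reason to expect that only substantial altruism would help. One agent in $n$ should move the outcome by about $1/n$. If she puts weight $\alpha$ on each other person, her social incentive is then of order $\alpha$. In a society that is never misled, following the majority of one's feed is a strict best response, so a small $\alpha$ should leave that behavior in place. But following the majority is what creates the trap.

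We show that this reasoning fails. A weight on others that tends to zero can remove the trap, and we find how fast it may vanish.

Our first theorem concerns agents who are harmed when the feed ends up mostly false. It covers every signal precision, feed length, capacity, and supercritical virality weight. A per-person weight of $(\log n)^{-2}$ supports exact equilibria in which society corrects itself with probability tending to one. A weight of order $(\log n)^{-3}$ supports no such symmetric equilibria. On an interval of virality weights above the critical one, the exponent 3 is exact. So the answer to DH's question has two sides. Vanishing concern for each other person can be enough. Yet valuing the social outcome $n^{0.99}$ times as much as one's own endorsements is not.

Our second theorem covers ordinary altruism, under a regularity condition that we verify just above the critical weight and for long feeds. Equally small weights then support equilibria with the highest feed accuracy that a planner could guarantee by dictating a symmetric sharing rule. This guarantee is strictly increasing in virality and has no jump at the critical weight.

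The mechanism is that equilibrium sharing can sit next to the boundary at which a misleading steady state appears. A society with a bad start then lingers near the vanished steady state, and recovers while most agents are still to come. The recovery date is so sensitive to behavior that an agent's average influence can be as large as $(\log n)^3/n$. The main technical work is to compute this influence in the finite stochastic game, uniformly as the strategy approaches the boundary.

### 1.1 Related Literature

The model, the critical virality weight, and the facts about majority rule that we use are due to DH. They also observe that their results survive small changes in utility that keep majority rule a strict best response. Our results are consistent with that observation, because a small weight on each of $n$ people is a large total stake.

Concern for successors has been studied in the herding model with an observed history. Smith, Sørensen, and Tian (2021) analyze the discounted social optimum, March and Ziegelmeyer (2020) study altruistic agents, and Ali and Kartik (2012) study collective preferences. Brandl, Huang, and Jain (2026) show, for tail-regular signals, that disclosure and a finite budget of offered transfers cannot restore efficient learning. In our setting agents see neither the history nor their positions, and the question is the order of altruism needed in a large population.

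That a tipping point can turn a free-riding problem into a coordination problem is familiar from Palfrey and Rosenthal (1984) and Barrett (2013). That a stake of order $n$ can offset influence of order $1/n$ is the argument of Edlin, Gelman, and Kaplan (2007) for voting. Al-Najjar and Smorodinsky (2000) bound average influence in general. Here payoffs are smooth, and the learning process determines both the tipping point and its sharpness.

Mathematically, the process is a generalized urn (Hill, Lane, and Sudderth, 1980) near a touchpoint (Pemantle, 1991). Slow passage near a vanished fixed point is classical for differential equations; see Kuehn (2009). We combine it with an inequality of Glaeser (1963) and a weak-error expansion in the style of Talay and Tubaro (1990).

## 2 Model

The environment is that of DH. The state $\omega\in\{-1,1\}$ is uniform. There are $n$ agents, who act in a uniformly random order and do not know their positions. Each has a conditionally independent binary signal that matches the state with probability $q\in(1/2,1)$. A pool initially holds $n_0\ge K$ such signals, each with popularity score one.

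Each agent sees a feed of $K\ge2$ independent draws from the pool. A draw is proportional to popularity with probability $\lambda\in(0,1]$, the *virality weight*, and is uniform otherwise. The agent sees only the signs of the draws. She endorses $C$ of them, where $0<C<K$, and each endorsement adds one to a score. Her own signal then joins the pool with score one.

After $t$ agents have acted, let $x_t$ be the share of total score held by correct signals and $z_t$ the share of pooled signals that are correct. The *feed accuracy*
$$r_t=\lambda x_t+(1-\lambda)z_t$$
is the probability that a draw is correct.

We change only the payoffs. If $A_i$ is the fraction of agent $i$'s endorsements that are correct, she receives
$$A_i+\alpha_n\,n\,G(r_n).$$
Here $(\alpha_n)$ is a bounded nonnegative sequence and $G$ is a $C^\infty$ function on $[0,1]$. DH's game has $\alpha_n=0$. We consider two kinds of $G$:

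- *Concern about misinformation:* $G'>0$ on $[0,1/2)$ and $G$ is constant on $[1/2,1]$.
- *Concern about accuracy:* $G'>0$ on $[0,1]$.

### 2.1 Discussion and Interpretation

Concern about misinformation describes a harm that falls on everyone when the feed ends up mostly false. The weight $\alpha_n$ measures how much an agent counts each person's harm.

Concern about accuracy includes ordinary altruism. Suppose agent $i$ maximizes $A_i+\eta_n\sum_{j\ne i}A_j$ with $\eta_n\le1/2$. The sum $\sum_jA_j$ differs from $(n_0+(C+1)n)r_n/(\lambda C)$ by a term that no endorsement affects. So this game is equivalent to ours with $G(r)=r$ and with $\alpha_n$ of the same order as $\eta_n$.

### 2.2 Strategies and Equilibrium

As in DH, a *strategy* is a mixed endorsement rule that treats the two signs symmetrically. An *equilibrium* is a Bayesian Nash equilibrium in which all agents use the same such strategy. It suffices to check symmetric deviations, since any deviation earns the same payoff as its average with its mirror image.

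A strategy $\sigma$ is determined by the behavior of an agent with a positive signal. Let $b_k$ be the expected fraction of her endorsements that are positive when her feed has $k$ positive draws. Feasibility requires
$$L_k\le Cb_k\le U_k,\qquad L_k=\max\{0,C+k-K\},\quad U_k=\min\{k,C\}.$$
*Majority rule* has $Cb_k=U_k$ for $k\ge K/2$ and $Cb_k=L_k$ otherwise.

Call a strategy *responsive* if $b_k+b_{K-k}\ge1$ for all $k$, and $Cb_{K/2}=U_{K/2}$ when $K$ is even. Thus a positive signal does not lower the expected number of positive endorsements, and the private signal breaks ties in the feed.

## 3 Steady States and Self-Correcting Equilibria

### 3.1 The Drift of Feed Accuracy

Write $P_k(r)=\binom Kk r^k(1-r)^{K-k}$ and $w_k=qP_k-(1-q)P_{K-k}$. At feed accuracy $r$, the expected fraction of correct endorsements is
$$a_\sigma(r)=1-q+\sum_k b_kw_k(r).$$
Let $\beta=\lambda C/(C+1)$. The *drift* of $\sigma$ is
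$$v_\sigma(r)=(1-\beta)q+\beta a_\sigma(r)-r .$$
It is affine in $\sigma$ and polynomial of degree at most $K$ in $r$. Every strategy has $v_\sigma(0)=(1-\beta)q>0$ and $v_\sigma(1)=-(1-\beta)(1-q)<0$.

The zeros of $v_\sigma$ are the fixed points of DH's inflow accuracy function, written in terms of feed accuracy. Every steady state is such a zero, and a steady state is *misleading* if $r\le1/2$. The *critical virality weight* $\lambda^*$ is the least $\lambda$ at which the drift $v_{\rm maj}$ of majority rule has a zero in $[0,1/2]$. Our theorems concern $\lambda^*<\lambda\le1$.

### 3.2 Escaping Misleading Steady States

**Definition 1.** A sequence of strategies $(\sigma_n)$ is *self-correcting* if, for some $\delta>0$, we have $\mathbb P(r_n>1/2+\delta)\to1$ when all $n$ agents use $\sigma_n$.

Consider the responsive strategies whose drift is nonnegative on $[0,1/2]$. Let $d\ge2$ be the least integer bounding the multiplicities of their zeros in that interval. Always $d\le K$.

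**Theorem 1.** *Suppose $\lambda>\lambda^*$ and agents are concerned about misinformation.*

*(a) If $\alpha_n(\log n)^{2+1/(d-1)}\to\infty$, there is a self-correcting sequence of equilibria. For large $n$ these equilibria have no misleading steady state, and the expected share of agents who face feed accuracy at most $1/2$ tends to zero.*

*(b) If there is a self-correcting sequence of equilibria, then $\alpha_n(\log n)^3\to\infty$.*

In particular, $\alpha_n=(\log n)^{-2}$ always suffices and $\alpha_n=(\log n)^{-3}$ never does.

### 3.3 Altruism and the Best Guarantee

Define the *best guarantee* and the strategies that attain it weakly by
$$\bar r=\sup\{y: v_\sigma>0\text{ on }[0,y]\text{ for some }\sigma\},\qquad \Sigma^*=\{\sigma:v_\sigma\ge0\text{ on }[0,\bar r]\}.$$
The set $\Sigma^*$ is nonempty and compact. Proposition 2 below shows that no sequence of strategies secures more than $\bar r$. Let $\bar d\in[2,K]$ be the least integer bounding the multiplicities of zeros in $[0,\bar r)$ over $\Sigma^*$.

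**Definition 2.** The parameters $(q,K,C,\lambda)$ are *regular* if every $\sigma\in\Sigma^*$ has $v_\sigma'(\bar r)<0$ and $v_\sigma<0$ on $(\bar r,1]$.

**Theorem 2.** *Suppose $\lambda>\lambda^*$, the parameters are regular, and agents are concerned about accuracy.*

*(a) If $\alpha_n(\log n)^{2+1/(\bar d-1)}\to\infty$, there is a sequence of equilibria with $r_n\to\bar r$ in probability and $\mathbb E A_i\to q+(\bar r-q)/\beta$.*

*(b) If $r_n\to\bar r$ in probability along a sequence of equilibria, then $\alpha_n(\log n)^3\to\infty$.*

Regularity and the numbers $d$ and $\bar d$ depend only on the drift polynomials. The next result treats two regions of parameters.

**Proposition 1.** *(a) If $\lambda^*<1$, there is $\lambda_1\in(\lambda^*,1]$ such that, for every $\lambda\in(\lambda^*,\lambda_1)$, the parameters are regular and $d=\bar d=2$.*

*(b) For fixed $q$, $C$ and $\lambda$, the parameters are regular for all large $K$.*

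**Corollary 1.** *For $\lambda\in(\lambda^*,\lambda_1)$, the equilibria in part (a) of either theorem exist if and only if*
$$\alpha_n(\log n)^3\to\infty .$$

## 4 Consequences for Platforms

For self-interested agents, DH find that accuracy rises with virality up to $\lambda^*$ and then jumps down. The best guarantee behaves differently.

**Proposition 2.** *(a) For no $\delta>0$ is there a sequence of strategies with $\mathbb P(r_n>\bar r+\delta)\to1$.*

*(b) $\bar r$ is strictly increasing in $\lambda$, and $\bar r>q$.*

*(c) For $\lambda<\lambda^*$, $\bar r$ is the feed accuracy at the unique steady state of majority rule. If $\lambda^*<1$, then $\bar r$ is continuous at $\lambda^*$.*

Majority rule is DH's unique limit equilibrium below $\lambda^*$. So if slightly altruistic users play the equilibria of Theorem 2 above $\lambda^*$, feed accuracy and endorsement accuracy both pass through the critical weight without a jump. Among regular parameters, more virality then gives a more accurate feed. We do not claim that it always gives more accurate endorsements, since users must sometimes endorse against their beliefs to keep society able to recover.

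## 5 Overview of Techniques

On the clock $s=\log t$, feed accuracy approximately solves $\dot r=v_\sigma(r)$. The time needed to climb from $0$ to $y$ is
$$\Phi_\sigma(y)=\int_0^y\frac{dr}{v_\sigma(r)},$$
which we set to $\infty$ if $v_\sigma$ has a zero in $[0,y]$. Society has about $\log n$ units of time. Lemma 5 shows that it recovers with probability tending to one exactly when the slack $\log n-\Phi_\sigma(y)$ diverges.

The exponent 3 can be seen from a heuristic calculation. If $v_\sigma(r)\approx\varepsilon+(r-r^\circ)^2$ near some point $r^\circ$, then $\Phi_\sigma$ is of order $\varepsilon^{-1/2}$. The slack runs out when $\varepsilon\approx(\log n)^{-2}$. At that point $|\partial\Phi_\sigma/\partial\varepsilon|$ is of order $(\log n)^3$.

Tracking the differential equation is not enough to make this rigorous, because one endorsement moves the process by much less than its noise. Lemma 3 couples societies that differ in one decision. It shows that, up to a small error, concerned agents act like self-interested agents whose beliefs about feed accuracy have been supplemented by a positive measure $\zeta$. The mass of $\zeta$ is at most of order $(\log n)^3$, which gives necessity.

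For existence we use the convexity of $\Phi_\sigma(y)$ in $\sigma$. It lets us find an equilibrium of the game restricted to strategies with nonnegative slack. If the slack stayed bounded, $\zeta$ would be so large that every agent would prefer to speed up recovery. So the restriction does not bind.

## 6 Concluding Discussion

**Order of limits.** DH first take a limit of equilibrium strategies and then run that strategy forever. We follow each finite society under its own equilibrium. The distinction matters, because strategies with positive drift on $[0,1/2]$ can converge to a strategy with a misleading touchpoint.

**What remains open.** Parts (a) of both theorems assert existence, and other equilibria may still be misleading. When $d>2$ or $\bar d>2$, a gap remains between our necessary and sufficient exponents. We have not determined whether regularity can fail. Theorem 1 does not use it.

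## A Proofs

### A.1 Preliminaries

We condition on $\omega=1$. Put $s_t=\log(t+1)$, $\gamma_t=s_{t+1}-s_t$, and $S=s_n$. Let $\varphi_u$ be the flow of $\dot r=v_\sigma(r)$ on $[0,1]$ for the strategy under discussion. Write $\|\psi\|_j=\max_{1\le i\le j}\sup|\psi^{(i)}|$.

The letters $M$ and $c$ denote positive constants that may change between lines and do not depend on $n$, $t$, or the strategy played by society. All derivatives of $v_\sigma$ are bounded uniformly in $\sigma$. For a sequence $\sigma_n$ we write $v_n$ and $\Phi_n$. Statements about sequences also apply along subsequences.

Let $\mu_n$ be the law of $r_t$ at a uniformly drawn $t\in\{0,\dots,n-1\}$. When the others use $\sigma$, the gain from switching to $\tau$ is
$$\Gamma_n(\tau,\sigma)=\frac1\beta\int(v_\tau-v_\sigma)\,d\mu_n+\alpha_n\Xi_n(\tau,\sigma),\tag{1}$$
where
$$\Xi_n(\tau,\sigma)=\sum_{t=0}^{n-1}\Big(\mathbb E[G(r_n)\mid\text{agent }t+1\text{ alone uses }\tau]-\mathbb E\,G(r_n)\Big).$$
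The gain is continuous, is affine in $\tau$, and vanishes at $\tau=\sigma$.

Let $B_t$ indicate that the $t$-th private signal is correct, and set $Y_t=(1-\beta)B_t+\beta A_t$. Counting scores gives $tr_t=\sum_{i\le t}Y_i+O(1)$. By the law of large numbers, under any sequence of strategies,
$$\text{every weak limit of }\mu_n\text{ is supported on }[(1-\beta)q,\ (1-\beta)q+\beta]\subset(0,1).\tag{2}$$

We use the following facts.

**(F1)** For $k\ge K/2$, $w_k>0$ on $(1/2,1)$. For $k<K/2$, $w_k<0$ on $(q,1)$. Hence majority rule uniquely maximizes $\int v_\sigma\,d\mu$ for any probability measure $\mu$ on $(q,1)$. This follows from $P_k/P_{K-k}=(r/(1-r))^{2k-K}$.

**(F2)** (DH, Lemma 4.) If $Cb_k=U_k$ for all $k\ge K/2$, then $v_\sigma$ has no zero in $(1/2,q]$.

**(F3)** (DH, Lemma 3.) If $\sigma$ is responsive and differs from majority rule, then $v_{\rm maj}(r)<0$ at every zero $r<1/2$ of $v_\sigma$.

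**(F4)** (DH, Theorem 2, Lemma 5, and their proofs.) For $\lambda<\lambda^*$, $v_{\rm maj}$ has a single zero, which exceeds $q$. At $\lambda^*$ its zeros in $[0,1]$ are a double zero in $(0,1/2)$ and a simple zero $r^*>q$. The multiplicities follow because the Descartes argument in Lemma 5 gives $v_{\rm maj}''$ at most one zero in $(0,1)$, counted with multiplicity.

**(F5)** For $\lambda>\lambda^*$, $v_{\rm maj}$ is negative somewhere in $(0,1/2)$. Indeed, $v_{\rm maj}=q-r+\beta(a_{\rm maj}-q)$, so at the double zero in (F4) it is strictly decreasing in $\beta$.

### A.2 The Influence of One Agent

**Lemma 1.** *Let $\psi\in C^3[0,1]$ and let $\varphi$ be the flow of $v_\sigma$. If agent $t+1$ uses $\tau$, then*
$$\mathbb E[\psi(r_{t+1})\mid x_t,z_t]=\psi(\varphi_{\gamma_t}(r_t))+\gamma_t(v_\tau-v_\sigma)(r_t)\,\psi'(r_t)+R(x_t,z_t),$$
*where $R$ is defined on $[0,1]^2$ and satisfies $|R|\le M\gamma_t^2\|\psi\|_2$ and $|\nabla R|\le M\gamma_t^2\|\psi\|_3$.*

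*Proof.* The step sizes of $x_t$ and $z_t$ are both $\gamma_t+O(\gamma_t^2)$. Hence
$$r_{t+1}=r_t+\gamma_t(Y_{t+1}-r_t)+\gamma_t^2e_t,$$
where $e_t$ is affine in $(x_t,z_t,A_{t+1},B_{t+1})$ with bounded coefficients. The pair $(A_{t+1},B_{t+1})$ takes finitely many values, with probabilities polynomial in $r_t$, and $Y_{t+1}-r_t$ has conditional mean $v_\tau(r_t)$. Also $\varphi_\gamma(r)=r+\gamma v_\sigma(r)+O(\gamma^2)$ in the $C^1$ norm. Apply
$$\psi(r+h)=\psi(r)+h\psi'(r)+h^2\int_0^1(1-\theta)\psi''(r+\theta h)\,d\theta$$
to both increments and subtract. Each increment is $O(\gamma_t)$ in the $C^1$ norm as a function of $(x_t,z_t)$, which gives both bounds. ∎

Fix $y\in(0,1)$ and $\kappa>0$. Call a strategy $\sigma$ and a smooth function $f$ *tame at $y$* if $v_\sigma>0$ on $[0,y]$, $v_\sigma(y)\ge\kappa$, and one of the following holds:

- **(T1)** $f$ is constant on $[y,1]$.
- **(T2)** For some $y'>y$, $v_\sigma'\le-\kappa$ on $[y,y']$ and $v_\sigma\le-\kappa$ on $[y',1]$.

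Define the *slack* $D=S-\Phi_\sigma(y)$ and the deterministic forecast $\hat f(s,r)=f(\varphi_{S-s}(r))$. In the next two lemmas, constants depend on $f$ only through a bound on $\|f\|_3$.

**Lemma 2.** *If $(\sigma,f)$ is tame at $y$, then*
$$1/v_\sigma(r)\le M(1+\Phi_\sigma(r))^2\qquad(0\le r\le y).\tag{3}$$
*If also $D\ge0$, then for $0\le s\le S$,*
$$\|\hat f(s,\cdot)\|_3\le M\frac{(1+s)^7}{1+D},\qquad |\partial_r\hat f(s,r)|\le Me^{-\kappa(S-s)}\quad(r\ge y).\tag{4}$$

*Proof.* Drop the subscript $\sigma$. Since $v(0)$ and $v(y)$ are bounded below, the polynomial $v$ is nonnegative on a fixed neighborhood of $[0,y]$. Taking $h=c\sqrt{v(r)}$ in $0\le v(r)\pm hv'(r)+Mh^2$ gives Glaeser's inequality $|v'|\le M\sqrt v$ on $[0,y]$. The derivative of $v^{-1/2}$ along the flow is $-v'/(2\sqrt v)$, which is therefore bounded. This proves (3).

Let $r\ge y$. The interval $[y,1]$ is forward invariant, so under (T1) the forecast is constant there. Under (T2) a trajectory spends at most $1/\kappa$ units of time above $y'$, so
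$$\partial_r\varphi_u=\exp\int_0^uv'(\varphi_{u'})\,du'\le Me^{-\kappa u}.$$
Differentiating this formula twice gives the same bound for $\partial_r^2\varphi_u$ and $\partial_r^3\varphi_u$. Thus the first three derivatives of $\hat f$ are at most $Me^{-\kappa(S-s)}$. This is at most $M(1+s)/(1+D)$, because $S-s\ge(D-s)_+$.

Let $r\le y$. Then $\hat f(s,r)=F(\Phi(r)+S-s)$ with $F(u)=f(\varphi_u(0))$. The first three derivatives of $F$ are at most $Me^{-\kappa(u-\Phi(y))_+}$. Under (T1) this is immediate. Under (T2) each contains the factor $v(\varphi_u(0))$, and $v(\varphi_{u'}(y))=v(y)\,\partial_r\varphi_{u'}(y)$.

The first three derivatives of $\Phi$ are $O(v^{-3})$. Put $\ell=(\Phi(r)+D-s)_+$. By (3), the first three derivatives of $\hat f$ are at most $M(1+\Phi(r))^6e^{-\kappa\ell}$. Since $\Phi(r)+D\le s+\ell$,
$$(1+\Phi(r))^6(1+D)\le(1+s)^7(1+\ell)^7 .$$
This gives (4). ∎

Define a measure on $[0,1]$ by
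$$\int g\,d\zeta=\sum_{t=0}^{n-1}\gamma_t\,\mathbb E\big[g(r_t)\,\partial_r\hat G(s_{t+1},r_t)\big].$$
It is nonnegative because $G$ and $\varphi_u$ are nondecreasing.

**Lemma 3.** *Suppose $D\ge0$. If $(\sigma,f)$ is tame at $y$, then*

*(i) $|\mathbb Ef(r_n)-\mathbb E\hat f(s_t,r_t)|\le M/(1+D)$ for all $t\le n$.*

*If $(\sigma,G)$ is tame at $y$, then*

*(ii) $\big|\Xi_n(\tau,\sigma)-\int(v_\tau-v_\sigma)\,d\zeta\big|\le M/(1+D)$ for all $\tau$;*

*(iii) $\big|\int v_\sigma^2\,d\zeta-\mathbb E[r_nG'(r_n)v_\sigma(r_n)]\big|\le M/(1+D)$;*

*(iv) $\zeta((y,1])\le M$ and $\zeta([0,y])\le MS^3\big(\mathbb E[(G'v_\sigma)^2(r_n)]+\frac1{1+D}\big)^{1/2}$.*

*Proof.* Let $m_t=(1+s_{t+1})^7/(1+D)$. Note that $\hat f(s_t,r)=\hat f(s_{t+1},\varphi_{\gamma_t}(r))$.

(i) Apply Lemma 1 with $\psi=\hat f(s_{j+1},\cdot)$ and $\tau=\sigma$ at each date $j\ge t$. The errors sum to at most $M\sum_j\gamma_j^2m_j\le M/(1+D)$.

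(ii) Let primes denote the society in which agent $t+1$ alone uses $\tau$. Let $R_j$ be the remainder in Lemma 1 for $\psi=\hat G(s_{j+1},\cdot)$ when agent $j+1$ uses $\sigma$. Telescoping in both societies gives
$$\begin{aligned}\mathbb EG(r_n')-\mathbb EG(r_n)={}&\gamma_t\,\mathbb E\big[(v_\tau-v_\sigma)(r_t)\,\partial_r\hat G(s_{t+1},r_t)\big]+O(\gamma_t^2m_t)\\&+\sum_{t<j<n}\mathbb E\big[R_j(x_j',z_j')-R_j(x_j,z_j)\big].\end{aligned}\tag{5}$$

Couple the societies by giving them the same seeds, the same private signals, and the same uniform variables for each feed draw and each randomization. Then $z'=z$, and the feeds after date $j$ differ with conditional probability at most $K|x_j'-x_j|$. So $\delta_j=\mathbb E|x_j'-x_j|$ satisfies $\delta_{t+1}\le M\gamma_t$ and, for $j>t$, $\delta_{j+1}\le(1+L\gamma_j)\delta_j$ with a constant $L\ge1$. Put $\theta=1/(2L)$. Since $\delta_j\le1$,
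$$\delta_j\le\delta_j^\theta\le M\gamma_t^\theta\,e^{(s_j-s_t)/2}.$$
By the gradient bound in Lemma 1, the sum in (5) is at most $M\sum_{j>t}\gamma_j^2m_j\delta_j\le M\gamma_t^{1+\theta}m_t$ in absolute value. Summing over $t$ proves (ii).

(iii) Write $v=v_\sigma$ and let
$$J(s,r)=v(r)\,\partial_r\hat G(s,r)=(G'v)(\varphi_{S-s}(r)).\tag{6}$$
For $s\le s_{t+1}$, the function $J$ and its first two $r$-derivatives are $O(m_t)$ by (4). Also $J(s_t,r)=J(s_{t+1},\varphi_{\gamma_t}(r))=J(s_{t+1},r)+O(\gamma_tm_t)$. Lemma 1 with $\psi(r)=rJ(s_{t+1},r)$ gives
$$\mathbb E[r_{t+1}J(s_{t+1},r_{t+1})]=\mathbb E[r_tJ(s_t,r_t)]+\gamma_t\,\mathbb E[v(r_t)J(s_{t+1},r_t)]+O(\gamma_t^2m_t).$$
Sum over $t$ and use $|J(0,\cdot)|\le M/(1+D)$.

(iv) The first bound follows from the second inequality in (4). On $[0,y]$, (3) and (6) give $\partial_r\hat G\le MS^2|J|$. Part (i), applied to $f=(G'v)^2$, gives
$$\mathbb EJ(s_t,r_t)^2\le\mathbb E[(G'v)^2(r_n)]+M/(1+D).$$
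Replacing $s_t$ by $s_{t+1}$ changes $J$ by at most $M/(1+D)$. Cauchy–Schwarz and $\sum_t\gamma_t=S$ finish the proof. ∎

### A.3 Societies with a Bad Start

Let $E_T$ be the event that the first $T$ private signals are wrong and that agents $2,\dots,T$ see only wrong draws. For fixed $T$, its probability is bounded away from zero uniformly over strategies. On $E_T$ we have $r_T\le M/T$.

**Lemma 4.** *Let $\sigma_n\to\sigma$, with $v_\sigma\ge0$ on $[0,y]$ and $v_\sigma(y)>0$. For every large $T$ there is $c_T>0$ such that, for all large $n$,*
$$\mathbb P\big(|\Phi_n(r_t)-(s_t-s_T)|<2\big)\ge c_T$$
*whenever $T\le t\le n$ and $s_t-s_T+2\le\Phi_n(y)$. On this event $r_t<y$.*

*Proof.* Every zero of $v_\sigma$ in $[0,y]$ has zero slope. So there is $\varepsilon\in(0,v_\sigma(0))$ such that, for large $n$, we have $|v_n'|\le1/4$ wherever $v_n\le\varepsilon$ on $[0,y]$. The derivative of $\log v_n$ along the flow is $v_n'$. Hence $v_n(r)\ge\varepsilon e^{-\Phi_n(r)/4}$ for all $r\le y$ with $\Phi_n(r)<\infty$.

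Take a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $(-2,2)$, and set $\chi(\infty)=0$. For $T\le j\le t$ let $\psi_j(r)=\chi(\Phi_n(r)-s_j+s_T)$. These functions are smooth, are supported in $[0,y]$, and satisfy $\psi_j=\psi_{j+1}\circ\varphi_{\gamma_j}$. The lower bound on $v_n$ gives $\|\psi_j\|_2\le Me^{s_j/2}$, with $M$ independent of $T$.

For large $T$ we have $\psi_T(r_T)=1$ on $E_T$. Lemma 1 then yields
$$\mathbb E[\psi_t(r_t)\mid E_T]\ge1-M\sum_{j\ge T}j^{-3/2}\ge1/2 .$$
The last claim holds because $\Phi_n(r_t)<\Phi_n(y)$ on the event. ∎

**Lemma 5.** *Let $\sigma_n\to\sigma$ and let $y\in(0,1)$ satisfy $v_\sigma(y)\ne0$. Then $\mathbb P(r_n\le y)\to0$ if and only if $v_\sigma(y)>0$ and $S-\Phi_n(y)\to\infty$. In that case $\mu_n([0,y])\to0$.*

*Proof.* Suppose $\mathbb P(r_n\le y)\to0$. If $v_\sigma$ is negative somewhere in $[0,y]$, it is negative on a nondegenerate closed interval $I\subset(0,y)$. Take a smooth nonincreasing $\psi$ equal to one to the left of $I$ and zero to its right. For large $n$ we have $\psi\circ\varphi_{\gamma_t}\ge\psi$. For large $T$, Lemma 1 then gives $\mathbb E[\psi(r_n)\mid E_T]\ge1-M/T$, a contradiction.

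So $v_\sigma\ge0$ on $[0,y]$ and $v_\sigma(y)>0$. If $S-\Phi_n(y)\le D_0$ along a subsequence, Lemma 4 with $s_T\ge D_0+2$ and $t=n$ gives another contradiction.

Conversely, suppose the two conditions hold. Choose $y_1>y$ with $v_\sigma>0$ on $[y,y_1]$, so that $S-\Phi_n(y_1)\to\infty$. Take a smooth $f\ge0$ equal to one on $[0,y]$ and zero on $[y_1,1]$. Fix $\varepsilon>0$ and apply Lemma 3(i) at $y_1$, with $t=0$ and any horizon $m\in[\varepsilon n,n]$ in place of $n$. The forecast $\hat f(0,\cdot)$ vanishes, so $\mathbb P(r_m\le y)\to0$ uniformly over these $m$. This proves both conclusions. ∎

**Lemma 6.** *Let $\sigma_n\to\sigma$, with each $(\sigma_n,G)$ tame at $y$ for a common $\kappa$ and with slack $0\le D_n\le D_0$. Suppose $G'>0$ on $[0,y)$ and the zeros of $v_\sigma$ in $[0,y]$ have multiplicity at most $d_0$, where $d_0\ge2$. Then, for large $n$,*
$$\zeta_n([0,y])\ge cS^{2+1/(d_0-1)}.$$

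*Proof.* Fix a large $T$ with $s_T\ge D_0+3$. Lemma 4 applies to every $t\in[T,n)$. On its event, the point $\xi=\varphi_{S-s_{t+1}}(r_t)$ satisfies
$$1<\Phi_n(y)-\Phi_n(\xi)<s_T+3.$$
The drift changes by a bounded factor over bounded flow times, and $v_n(y)\ge\kappa$. So $v_n(\xi)\ge c$ and $y-\xi\ge c$, whence $G'(\xi)\ge c$. By (6), $\partial_r\hat G(s_{t+1},r_t)\ge c/v_n(r_t)$.

On the same event, $v_n(r_t)\le Mv_n(\varphi_u(0))$ for all $u\in[s_t-s_T,s_{t+1}-s_T]$. Define $y_n\le y$ by $\Phi_n(y_n)=S-s_T$. Summing over $t$ gives
$$\zeta_n([0,y])\ge c\int_0^{S-s_T}\frac{du}{v_n(\varphi_u(0))}=c\int_0^{y_n}\frac{dr}{v_n(r)^2}.\tag{7}$$

Near a zero of $v_\sigma$ of multiplicity $j\le d_0$, the polynomial $v_n$ is a monic polynomial of degree $j$ times a factor bounded away from zero. A monic polynomial of degree $j$ exceeds $\varepsilon$ in modulus except within distance $\varepsilon^{1/j}$ of its complex roots. Hence $\{r\in[0,y]:v_n(r)\le\varepsilon\}$ has length at most $M\varepsilon^{1/d_0}$ for every $\varepsilon>0$. Summing over dyadic levels,
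$$\int_{[0,y]\cap\{v_n>\varepsilon\}}\frac{dr}{v_n}\le M\varepsilon^{1/d_0-1}.$$
Take $\varepsilon$ to be a large multiple of $S^{-d_0/(d_0-1)}$, so that this is at most $S/2$. The set $\{v_n\le\varepsilon\}$ then contributes at least $S/4$ to $\Phi_n(y_n)$. So the last integral in (7) is at least $S/(4\varepsilon)$, as required. ∎

### A.4 Restricted Equilibria

**Lemma 7.** *Suppose $G'>0$ on $[0,y)$. Let $\mathcal Q$ be a compact convex set of strategies such that:*

- *some $\sigma^\circ\in\mathcal Q$ has $v_{\sigma^\circ}>0$ on $[0,y]$;*
- *for every $\sigma\in\mathcal Q$ with $v_\sigma>0$ on $[0,y]$, the pair $(\sigma,G)$ is tame at $y$, with a common $\kappa$;*
- *for every $\sigma\in\mathcal Q$, the zeros of $v_\sigma$ in $[0,y]$ have multiplicity at most $d_0$, where $d_0\ge2$.*

*Let $\mathcal Q_n=\{\sigma\in\mathcal Q:\Phi_\sigma(y)\le S\}$. If $\alpha_nS^{2+1/(d_0-1)}\to\infty$, then for large $n$ there are $\sigma_n\in\mathcal Q_n$ with $\Gamma_n(\tau,\sigma_n)\le0$ for all $\tau\in\mathcal Q_n$, and their slacks satisfy $D_n\to\infty$.*

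*Proof.* The set $\mathcal Q_n$ contains $\sigma^\circ$ for large $n$. It is convex because $v_\sigma$ is affine in $\sigma$ and $1/v$ is convex. It is closed because (3) bounds the drifts of its members away from zero on $[0,y]$. Kakutani's theorem, applied to $\sigma\mapsto\arg\max_{\tau\in\mathcal Q_n}\Gamma_n(\tau,\sigma)$, gives $\sigma_n$.

Suppose $D_n$ is bounded along a subsequence, on which we may assume that $\sigma_n$ converges. Choose $c$ with $v_{\sigma^\circ}\ge2c$ on $[0,y]$. Then $v_{\sigma^\circ}-v_n\ge c-v_n^2/(4c)$ there. By Lemma 3(iii) and (iv), both $\int v_n^2\,d\zeta_n$ and $\zeta_n((y,1])$ are bounded. So (1) and Lemma 3(ii) give
$$\Gamma_n(\sigma^\circ,\sigma_n)\ge c\,\alpha_n\zeta_n([0,y])-M.$$
The right side tends to infinity by Lemma 6, a contradiction. ∎

### A.5 Proof of Theorem 1

**Part (a).** Let $y=1/2$ and let $\mathcal Q$ consist of the responsive strategies with $v_\sigma\ge0$ on $[0,1/2]$. Every responsive strategy has
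$$a_\sigma(1/2)=1-q+(2q-1)\sum_kb_kP_k(1/2)\ge1/2,$$
so $v_\sigma(1/2)\ge\kappa:=(1-\beta)(q-1/2)$. Condition (T1) holds by the assumption on $G$.

Let $\sigma^\circ$ have $b_k=k/K$, except that $Cb_{K/2}=U_{K/2}$ if $K$ is even. It is responsive and has $a_{\sigma^\circ}(r)\ge r$. So its drift is at least $(1-\beta)(q-r)>0$ on $[0,1/2]$. Lemma 7 with $d_0=d$ gives $\sigma_n$ with $D_n\to\infty$.

Since $D_n>0$, a small step from $\sigma_n$ toward any responsive $\tau$ stays in $\mathcal Q_n$. The gain is affine in the deviation, so $\Gamma_n(\tau,\sigma_n)\le0$ for every responsive $\tau$.

It remains to show that some unrestricted best response is responsive. Let $\tau$ be a pure best response. By (1) and Lemma 3(ii), uniformly over deviations,
$$\Gamma_n(\tau,\sigma_n)=\sum_k(b_k^\tau-b_k^{\sigma_n})W_k+o(1),\qquad W_k=\int w_k\,d(\mu_n+\beta\alpha_n\zeta_n).$$
We have $w_k+w_{K-k}=(2q-1)(P_k+P_{K-k})\ge0$, so (2) gives $W_k+W_{K-k}\ge c$. At least one of the two terms, say $W_k$, is at least $c/2$. For large $n$ this forces $Cb_k^\tau=U_k$, since otherwise one more positive endorsement at that observation gains at least $c/(2C)-o(1)$. Feasibility gives $Cb^\tau_{K-k}\ge L_{K-k}=C-U_k$. Thus $b_k^\tau+b_{K-k}^\tau\ge1$, and the case $k=K/2$ gives the tie rule. So $\tau$ is responsive and $\sigma_n$ is an equilibrium.

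Since $v_n>0$ on $[0,1/2]$, there is no misleading steady state. Finally, $v_n\ge\kappa/2$ on $[1/2,1/2+\delta]$ for a fixed $\delta>0$, so $S-\Phi_n(1/2+\delta)\to\infty$. Lemma 5, applied along convergent subsequences, gives self-correction and $\mu_n([0,1/2])\to0$.

**Part (b).** Suppose the equilibria $\sigma_n$ are self-correcting and $\alpha_nS^3$ is bounded along a subsequence. We may assume $\sigma_n\to\sigma$ and $\mu_n\to\mu$. Choose $y\in(1/2,q)$ with $v_\sigma(y)\ne0$ and $\mathbb P(r_n\le y)\to0$. By Lemma 5, $v_\sigma(y)>0$ and $D_n\to\infty$. So $(\sigma_n,G)$ is tame at $y$ for large $n$, and $v_\sigma\ge0$ on $[0,y]$.

Since $G'$ vanishes above $1/2$, we have $\mathbb E[(G'v_n)^2(r_n)]\to0$. Lemma 3(iv) shows that $\zeta_n$ has mass $o(S^3)$. By Lemma 3(ii), $\alpha_n\Xi_n\to0$. Passing to the limit in (1), $\sigma$ maximizes $\int v_\tau\,d\mu$ over $\tau$.

By Lemma 5 and (2), $\mu$ is concentrated on $[y,1)$. So (F1) gives $Cb_k=U_k$ for $k\ge K/2$. By (F2) and $v_\sigma(y)>0$, the drift $v_\sigma$ is positive on $[y,y_1]$ for some $y_1>q$. Then $S-\Phi_n(y_1)\to\infty$, and Lemma 5 shows that $\mu$ is concentrated on $[y_1,1)$. By (F1), $\sigma$ is majority rule. This contradicts (F5), because $v_\sigma\ge0$ on $[0,y]$. ∎

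### A.6 The Best Guarantee

**Lemma 8.** *(i) Every $\sigma\in\Sigma^*$ has $v_\sigma(\bar r)=0$.*

*(ii) If $v_\sigma\ge0$ on $[0,y]$ at virality weight $\lambda\ge0$, then at every $\lambda'>\lambda$ some strategy has positive drift on $[0,y]$.*

*Proof.* (i) Otherwise $v_\sigma>0$ on some interval $[\bar r-\delta,\bar r]$. Mix $\sigma$ with a small amount of a strategy whose drift is positive on $[0,\bar r-\delta]$. The mixture has positive drift on $[0,\bar r]$ and hence slightly beyond, contrary to the definition of $\bar r$.

(ii) Let $\sigma^+$ have $b_k=k/K+\varepsilon$ for $0<k<K$. This is feasible for small $\varepsilon>0$, since $U_k/C>k/K$. It satisfies
$$a_{\sigma^+}(r)=r+\varepsilon(2q-1)\sum_{0<k<K}P_k(r)>r\qquad(0<r<1).$$
Let $\beta'$ correspond to $\lambda'$ and put $\theta=\beta(1-\beta')/(\beta'(1-\beta))\in[0,1)$. At $\lambda'$, the drift of $\theta\sigma+(1-\theta)\sigma^+$ is
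$$\frac{1-\beta'}{1-\beta}\,v_\sigma(r)+\beta'(1-\theta)\big(a_{\sigma^+}(r)-r\big),$$
where $v_\sigma$ is the drift at $\lambda$. This is positive on $[0,y]$. ∎

**Proof of Proposition 2.** For (a), pass to a subsequence with $\sigma_n\to\sigma$ and pick $y\in(\bar r,\min\{\bar r+\delta,1\})$ with $v_\sigma(y)\ne0$. Lemma 5 would give $v_n>0$ on $[0,y]$, which is impossible.

Part (b) follows from Lemma 8(ii) applied to a member of $\Sigma^*$, together with the fact that every drift equals $q-r$ at $\lambda=0$.

For (c), let $\lambda<\lambda^*$. Majority rule has positive drift below its unique zero. By (F1) and (F4), no strategy has positive drift at that zero, so it equals $\bar r$. It tends to $r^*$ as $\lambda\uparrow\lambda^*$.

Now let $\lambda_j\downarrow\lambda^*$ and $\sigma_j\in\Sigma^*(\lambda_j)$. By (F4) and Lemma 8(ii), $\bar r(\lambda_j)>r^*$. So any limit of $\sigma_j$ has nonnegative drift at $r^*$ when $\lambda=\lambda^*$. By (F1),
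$$\sigma_j\text{ converges to majority rule.}\tag{8}$$
The limit drift is negative above $r^*$, so $\bar r(\lambda_j)\to r^*$. Monotonicity gives continuity at $\lambda^*$. ∎

### A.7 Proof of Theorem 2

By regularity and compactness, there are $y<\bar r<y'$ and $\kappa>0$ such that every strategy in a neighborhood $\mathcal N$ of $\Sigma^*$ satisfies $v_\sigma(y)\ge\kappa$ and (T2). Shrinking $\mathcal N$, we may assume that its members' zeros in $[0,y]$ have multiplicity at most $\bar d$.

Suppose $\sigma_n\in\mathcal N$ and $D_n\to\infty$. Then $v_n$ has a unique zero $p_n$, which lies in $(y,y')$, and $|\varphi_S(r)-p_n|\le Me^{-\kappa D_n}$ for all $r$. Apply Lemma 3(i) to $f(r)=(r-p_n)^2$ at every horizon in $[\varepsilon n,n]$, for each fixed $\varepsilon>0$. This gives
$$\mathbb E(r_n-p_n)^2\to0\qquad\text{and}\qquad\int(r-p_n)^2\,d\mu_n\to0.\tag{9}$$

**Part (a).** The compact convex sets $\{\sigma:v_\sigma\ge0\text{ on }[0,y_2]\}$ decrease to $\Sigma^*$ as $y_2\uparrow\bar r$. Fix $y_2\in(y,\bar r)$ for which this set lies in $\mathcal N$, and call it $\mathcal Q$. It contains a strategy with positive drift on $[0,y_2]$ by the definition of $\bar r$. Lemma 7 with $d_0=\bar d$ gives $\sigma_n$ with $D_n\to\infty$. We have $y_2\le p_n\le\bar r$.

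We claim that $p_n\to\bar r$. Otherwise, along a subsequence, $\sigma_n\to\sigma$ and $p_n\to p<\bar r$. Take $\tau$ with $v_\tau>0$ on $[0,p]$. It belongs to $\mathcal Q_n$ for large $n$. All zeros of $v_\sigma$ lie in $[0,p]$. So for large $n$, $v_\tau\ge v_n$ on a fixed neighborhood of those zeros, while $|v_n|\ge c$ elsewhere. Hence
$$v_\tau-v_n\ge-Mv_n^2\quad\text{on }[0,1].$$
By (9) and Lemma 3(iii), $\int v_n^2\,d\zeta_n\to0$. Lemma 3(ii) then gives $\Xi_n(\tau,\sigma_n)\ge-o(1)$. By (1) and (9),
$$\liminf\Gamma_n(\tau,\sigma_n)\ge v_\tau(p)/\beta>0,$$
a contradiction.

Thus $p_n>y_2$ for large $n$, so $v_n>0$ on $[0,y_2]$. Since also $D_n>0$, a small step from $\sigma_n$ toward any strategy stays in $\mathcal Q_n$. The gain is affine in the deviation, so $\sigma_n$ is an equilibrium. Finally, (9) gives $r_n\to\bar r$ in probability and $\mathbb EA_i=\int a_{\sigma_n}\,d\mu_n\to q+(\bar r-q)/\beta$.

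**Part (b).** Suppose $\alpha_nS^3$ is bounded and $\sigma_n\to\sigma$ along a subsequence. Lemma 5, applied at points just below $\bar r$, shows that $\sigma\in\Sigma^*$. So $\sigma_n\in\mathcal N$ eventually, and Lemma 5 at $y$ gives $D_n\to\infty$. Thus (9) holds, with $p_n\to\bar r$.

By Lemma 3(iv), $\zeta_n$ has mass $o(S^3)$, so $\alpha_n\Xi_n\to0$. By (1), $\sigma$ maximizes $v_\tau(\bar r)$ over $\tau$. Since $q<\bar r<1$, (F1) shows that $\sigma$ is majority rule. But majority rule is not in $\Sigma^*$, by (F5). ∎

### A.8 Proof of Proposition 1

**Part (a).** Let $\lambda_j\downarrow\lambda^*$ and $\sigma_j\in\Sigma^*(\lambda_j)$. By (8), their drifts converge to the polynomial in (F4). For large $j$, the drift therefore has at most two zeros near the double zero, counted with multiplicity. Its only other zero in $[0,1]$ is near $r^*$ and has negative slope. By Lemma 8(i), that zero is $\bar r(\lambda_j)$. This gives regularity and $\bar d=2$ for $\lambda$ near $\lambda^*$.

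If $d>2$ along some sequence $\lambda_j\downarrow\lambda^*$, then taking limits gives a responsive strategy whose drift at $\lambda^*$ has a zero of multiplicity at least three in $[0,1/2]$. This zero is below $1/2$, because responsive strategies have positive drift at $1/2$. At $\lambda^*$ we have $v_{\rm maj}\ge0$ on $[0,1/2]$, so (F3) shows that the strategy is majority rule. This contradicts (F4).

**Part (b).** Here constants do not depend on $K$. Let $h=(1-\beta)(q-1/2)$ and $\hat r=(1+\beta)/2+h$. Every drift can be written as
$$v_\sigma(r)=\hat r-r-\beta(1-a_\sigma(r)).\tag{10}$$

Let $b_k$ be $1/2+(k/K-1/2)/\beta$, truncated to $[0,1]$. This is feasible for large $K$. Since $b_k+b_{K-k}=1$, we have $a_\sigma=\sum_kb_kP_k$. By uniform convergence of Bernstein polynomials, the drift converges uniformly to a function that is at least $\min\{h,\hat r-r\}$. So it is positive on $[0,\hat r-h/2]$ for large $K$. For $r\ge\hat r-h/2$, Hoeffding's inequality gives $1-a_\sigma(r)\le e^{-Kh^2/2}$. By (10),
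$$\hat r-e^{-Kh^2/2}\le\bar r\le\hat r .$$

Now take any $\sigma\in\Sigma^*$. Lemma 8(i) and (10) give $1-a_\sigma(\bar r)\le e^{-Kh^2/2}/\beta$. The function $1-a_\sigma$ is a nonnegative combination of the $P_k$, and $|P_k'|\le KP_k/(r(1-r))$. So $|a_\sigma'|\le MK(1-a_\sigma)$ on $[\bar r,\hat r]$, and Gronwall's inequality gives $|a_\sigma'|\le MKe^{-Kh^2/2}$ there. For large $K$, therefore, $v_\sigma'<0$ on $[\bar r,\hat r]$. By (10), $v_\sigma<0$ above $\hat r$. This is regularity. ∎

Corollary 1 follows from Proposition 1(a) and the two theorems.
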